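# Uncomputability of Exact Decoherence Time Maximization for Finite-Level Quantum Memory Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—** This paper deals with multiqubit quantum memories driven by vacuum fields. Their decoherence time is the first moment when a weighted mean-square deviation of the system variables from their initial values exceeds a fraction $\epsilon$ of a reference scale. Vladimirov and Petersen maximized a second-order approximation of this time over the Hamiltonian by solving a linear equation. We show that the exact problem, over all constant Hamiltonians with no norm bound, has no algorithmic solution. For a certain fixed number of qubits and any fixed rational $\epsilon\in(0,1]$, we construct stable systems with rational parameters which share one approximate problem, solved by the zero Hamiltonian. The optimal time of each system is either at most $\ln 8$ or infinite, and it is undecidable which. For another family, of growing dimension, it is NP-hard to decide whether the coefficient of $\epsilon^2$ in the optimal time equals a given number. Both constructions use nonlocal noise and singular weighting matrices, and both apply to a direct energy coupling with a one-variable controller. Over a finite horizon, the problem becomes algorithmically solvable once any positive tolerance in $\epsilon$ is allowed.

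## I. INTRODUCTION

A register of qubits coupled to external fields gradually loses the initial values of its observables. In the Hudson-Parthasarathy calculus [1], this process is described by a quasilinear quantum stochastic differential equation with explicitly computable moments [2]. When the coupling to the fields is given, the Hamiltonian remains as the design parameter for slowing the loss down.

Vladimirov and Petersen [3] measured the quality of such a memory by a mean-square decoherence time and posed the problem of maximizing it. After truncating the time at second order in a fidelity parameter, they reduced the choice of the Hamiltonian, or of a direct energy coupling, to a linear equation. This also gave them a criterion for the zero Hamiltonian to solve the truncated problem. Later work with Shi relates local solutions of the untruncated problem to finite-horizon optimization [4] and treats time-varying controls with a quadratic penalty [5]. These results leave open whether the exact global optimum can be computed, or at least tested by some more elaborate criterion.

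Undecidable problems are known in quantum control when the control is an arbitrarily long sequence of operations from a finite set [6], [7]. The closest work, by Bondar and Pechen [7], uses Hilbert's tenth problem [8], as we do. Recent undecidability results for dissipative dynamics and quantum storage concern systems of unbounded size [9], [10] or bosonic modes [11]. The use of periodicity to single out integers among real unknowns goes back to Richardson [12]. In the problem of [3], however, the dimension is finite and the control is one constant matrix. Moreover, this matrix is arbitrary, so any structure that a reduction needs has to be enforced by the noise and the performance criterion.

In the present paper, we construct a noise for which the deviation is bounded from below, for every Hamiltonian, by a curve whose peak touches the threshold. Passing the peak requires an exact revival of certain oscillations, and this revival solves a Diophantine equation. As a result, the optimal time at an exactly specified fidelity level is uncomputable for a fixed number of qubits (Theorem 1). A second construction, in growing dimension, shows that exact evaluation of the second-order term of the optimal time is NP-hard (Theorem 2). Both results use nonlocal noise, singular weights and unbounded Hamiltonians. We then show that a tolerance in the fidelity level removes the undecidability on any finite horizon (Theorem 3), and carry the two negative results over to an interconnection.

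## II. OPEN MULTIQUBIT SYSTEM AND ITS DECOHERENCE TIME

We use the setting of [3] for $q$ qubits. Let $d:=2^q$ and $n:=d^2-1$, and let $X:=(X_j)_{1\le j\le n}$ consist of the nonidentity tensor products of Pauli matrices. The Hamiltonian is $H:=E^{\rm T}X$, with an energy vector $E\in\mathbb R^n$. The coupling operators form the vector $MX$, where $M\in\mathbb R^{m\times n}$ and $m$ is even. Their constant term is omitted, since it only shifts $E$.

The fields are in the vacuum state and have the Ito matrix $\Omega:=I_m+iI_{m/2}\otimes\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Averaging the Heisenberg evolution over the fields gives the semigroup $\Phi_t:={\rm e}^{t\mathcal G}$, where $\mathcal G:=i[H,\cdot]+\mathcal D$ and

$$\mathcal D(Y):=\sum_{j,l=1}^n\Gamma_{jl}\Big(X_jYX_l-\tfrac12\{X_jX_l,Y\}\Big),\qquad \Gamma:=M^{\rm T}\Omega M. \tag{1}$$

The drift of the system variables is $\mathcal G(X)=AX+b$.

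Hermitian matrices carry the inner product $\langle Y,Y'\rangle:={\rm Tr}(YY')$ and its norm $\|\cdot\|$. Real matrices of order $n$ are identified with operators on the traceless Hermitian matrices through the orthonormal basis $X_j/\sqrt d$, and their trace is denoted by ${\rm tr}$. Thus $\mathcal A:=A^{\rm T}$ maps $Y$ to the traceless part of $\mathcal G(Y)$.

For a weighting matrix $\Sigma\succcurlyeq0$ and an initial system state $\rho_0$, the mean-square deviation and the reference scale are

$$\Delta_E(t):=\mathbf E\big((X(t)-X)^{\rm T}\Sigma(X(t)-X)\big),\qquad \Delta_*:=\mathbf E(X^{\rm T}\Sigma X). \tag{2}$$

If $\Sigma=\sum_aw_aY_a\langle Y_a,\cdot\rangle$ and $Q:=\sum_aw_aY_a^2$, then $\Delta_*=d\,{\rm Tr}(\rho_0Q)$ and

$$\Delta_E(t)=d\,{\rm Re\,Tr}\Big(\rho_0\Big(\Phi_t(Q)+Q-2\sum_aw_a\Phi_t(Y_a)Y_a\Big)\Big). \tag{3}$$

The decoherence time and its optimal value are

$$\tau_E(\epsilon):=\inf\{t\ge0:\ \Delta_E(t)>\epsilon\Delta_*\},\qquad \tau_*(\epsilon):=\sup_{E\in\mathbb R^n}\tau_E(\epsilon), \tag{4}$$

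with $\inf\emptyset:=+\infty$. It is shown in [3] that $\dot\Delta(0)$ does not depend on $E$, and that

$$\ddot\Delta_E(0)=\ddot\Delta_0(0)+8(E^{\rm T}RE+K^{\rm T}E), \tag{5}$$

where $K\in\mathbb R^n$, and the matrix $R\succcurlyeq0$ depends only on $\Sigma$ and $\rho_0$. If $\Delta_*>0$ and $\dot\Delta(0)>0$, the second-order approximation of $\tau_E$ is

$$\widehat\tau_E(\epsilon):=\frac{\Delta_*}{\dot\Delta(0)}\epsilon-\frac{\Delta_*^2\ddot\Delta_E(0)}{2\dot\Delta(0)^3}\epsilon^2 .$$

By [3, Theorem 1], its maximizers are the solutions of $2RE+K=0$.

A complex matrix is called rational if its real and imaginary parts are rational. The following lemma allows the noise to be specified through its jump map.

**Lemma 1.** Suppose $\mathcal J$ is a completely positive map with a rational matrix, and $\mathcal D(Y):=\mathcal J(Y)-\frac12\{\mathcal J(I),Y\}$. If $\sum_j\mathcal D(X_j)X_j$ is Hermitian, then $\mathcal D$ has the form (1) with a rational $M$ computable in polynomial time. □

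*Proof:* Write $\mathcal J(Y)=\sum_{j,l=0}^n\Gamma_{jl}X_jYX_l$, where $X_0:=I$. The coefficient matrix is rational and positive semi-definite [13]. The terms with $j=0$ or $l=0$ contribute $i[H_0,Y]$ to $\mathcal D(Y)$, with $H_0$ traceless and Hermitian. Since $\sum_{j=0}^nX_jYX_j=d\,{\rm Tr}(Y)I$, the anti-Hermitian part of $\sum_j\mathcal D(X_j)X_j$ is $id^2H_0$. Hence $H_0=0$.

An $LDL^*$ factorization writes $(\Gamma_{jl})_{j,l\ge1}$ as a positive rational combination of matrices $\bar cc^{\rm T}$ with rational $c$. Each coefficient $x/y=xy/y^2$ is a sum of $O(1+\ln(xy))$ rational squares, by the binary expansion of $xy$. The coefficients can therefore be absorbed in the vectors $c$. The pairs of rows ${\rm Re}\,c^{\rm T}$, ${\rm Im}\,c^{\rm T}$ form the required $M$. ∎

Only the antisymmetric part of $\mathcal A$ at $E=0$ affects the Hermiticity condition, and any orthonormal basis can be used to check it. We will also use the fact that a Hermiticity-preserving map $\mathcal B$ on matrices of order $r$ satisfies

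$$\|\mathcal B\|\le r^{-2}\quad\Longrightarrow\quad Y\mapsto \tfrac1r{\rm Tr}(Y)I+\mathcal B(Y)\ \text{ is completely positive}. \tag{6}$$

Indeed, the Choi matrix [13] of the latter map differs from $I/r$ by at most $r\|\mathcal B\|$ in the Frobenius norm.

## III. DIOPHANTINE EQUATIONS AS REVIVAL CONDITIONS

We begin with an auxiliary problem about real symmetric matrices. A *pattern* of order $p$ consists of the following data.

- A family of disjoint ordered subsets of $\{1,\dots,p\}$ of size 1, 2 or 3, called *cells*. The other indices are *idle*. We denote by $v\in\{0,1\}^p$ the indicator of the first indices of the cells, and by $G$ the adjacency matrix which joins consecutive indices in each cell.
- A permutation $j\mapsto j^+$, with inverse $j\mapsto j^-$, all of whose cycles have length at least 3.
- A subspace $\mathcal W\subset\mathbb C^p$ spanned by real rational vectors orthogonal to $v$.

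For a given $\vartheta\in(0,\frac18]$, the matrix $T:={\rm diag}(\omega)+\vartheta G$ is called *admissible* if $\omega\in\mathbb R^p$ sums to zero over every cycle and

$${\rm e}^{2\pi iT}v=v,\qquad {\rm e}^{isT}v\perp\mathcal W\ \text{ for all }s\in\mathbb R,\qquad |Tv|\le p. \tag{7}$$

The encoding below works for every $\vartheta$. This will allow the parameters of the quantum system to be rational.

**Lemma 2.** Suppose $\mathbb S\subset\{2,3,\dots\}$ is recursively enumerable. Then there is a computable sequence of patterns, indexed by $k\ge2$ and differing only in $\mathcal W=\mathcal W_k$, with the following properties. The number $3p+1\ge64$ is a power of 4. For every $\vartheta\in(0,\frac18]$, an admissible $T$ exists if and only if $k\in\mathbb S$, and it can then be chosen with $|Tv|^2\le p$. □

*Proof:* The block $T_c$ of a cell $c$ is tridiagonal with nonzero off-diagonal entries. Its spectrum is therefore simple, and its first basis vector is cyclic. The first condition in (7) thus says that every $T_c$ has integer eigenvalues. The third implies that every $T_c$ has a *small* eigenvalue, meaning one in $[-p,p]$.

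A cell of size 3 will be called a *register*. Its *value* is $\theta_c:={\rm Tr}\,T_c\in\mathbb Z$, and $\chi_c$ is its characteristic polynomial. Since $((s-T_c)^{-1})_{31}=\vartheta^2/\chi_c(s)$, any identity

$$\sum_c r_c/\chi_c(s)\equiv0,\qquad r_c\in\mathbb Q, \tag{8}$$

is imposed by including in $\mathcal W$ the vector with entries $r_c$ at the last indices of the registers.

A register is *standard* if its spectrum consists of distinct integers $0,\alpha,\beta$ and its first diagonal entry is at most $2\vartheta$ in modulus. Every such spectrum is realized, by a fixed-point argument familiar from inverse eigenvalue problems [14]. Put $\lambda:=(0,\alpha,\beta)$. For $x\in[-2\vartheta,2\vartheta]^3$, let $\lambda(x)$ list the eigenvalues of the block with diagonal $\lambda+x$, in the same relative order as $\lambda$. By Weyl's inequality, $x\mapsto\lambda+x-\lambda(x)$ maps the cube continuously into itself. At a Brouwer fixed point, $\lambda(x)=\lambda$. In particular, every integer is the value of a standard register.

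We now describe four constructions, each using new cells. Each one forces a relation between values in every admissible $T$. Conversely, when standard registers satisfy the relation (with $z=1$ below), the new cells can be filled in with all new registers standard.

*(a) Linear equations.* The identity $1/\chi_c=1/\chi_{c'}$ makes $c'$ a copy of $c$. Joining the indices of several new cells into one cycle makes their traces sum to zero. A register in a cycle with a copy of $c$ therefore has the value $-\theta_c$. A cycle made of suitably many copies of registers and of their negatives imposes any fixed homogeneous linear equation with integer coefficients.

*(b) Scaling.* For an integer $r\ge2$, the relation $y=rx$ can be imposed with a number of cells independent of $r$. Take three new registers and require

$$\frac{r-1}{\chi_1}+\frac1{\chi_2}=\frac r{\chi_3},\qquad x=\theta_1-\theta_3,\qquad y=\theta_1-\theta_2 .$$

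The coefficient of $s^{-4}$ at infinity gives $(r-1)\theta_1+\theta_2=r\theta_3$, that is, $y=rx$. For the converse, use equal registers if $x=0$. Otherwise, use the spectra $\{0,\beta,\gamma\}$, $\{0,\alpha,\gamma\}$, $\{0,\alpha,\beta\}$, with $\beta=\alpha+rx$, $\gamma=\alpha+x$ and a large integer $\alpha$.

*(c) A nonzero unit.* Take two cells $T',T''$ of size 2, and two cells of size 1 with entries $x_1,x_2$. The vector with entries $1,1,-1,-1$ at their first indices is orthogonal to $v$. Including it in $\mathcal W$ imposes

$$((s-T')^{-1})_{11}+((s-T'')^{-1})_{11}=\frac1{s-x_1}+\frac1{s-x_2}.$$

The left-hand side has at least two poles, because all residues are positive. Hence $x_1,x_2$ are distinct small integers. Put each cell of size 1 in a cycle with a new register, and use (a) to obtain a register with the value

$$z:=x_1-x_2,\qquad 1\le|z|\le2p. \tag{9}$$

The value $z=1$ is realized by $x_1=1$, $x_2=0$ and the diagonals $(\alpha,1-\alpha)$, $(1-\alpha,\alpha)$, where $\alpha(1-\alpha)=\vartheta^2$. Both $T'$ and $T''$ then have the spectrum $\{0,1\}$.

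*(d) Squaring.* To impose $x^2=zy$, put $r:=12p+1$, and use (a) and (b) to form the values

$$a_1:=r(r^2y+4rx+4z),\quad a_2:=r(rx+2z),\quad a_3:=-a_2,\quad a_4:=rz. \tag{10}$$

The numbers $a_j/r$ are congruent to $4z,2z,-2z,z$ modulo $r$. By (9), the five numbers $0,a_1,\dots,a_4$ are therefore at mutual distances at least $r$.

For each pair $j<l$, take three registers with polynomials $\chi_{jl},\chi'_{jl},\chi''_{jl}$. Require the first two to have the values $a_j+a_l$ and $3a_j-a_l$, and impose

$$\frac1{\chi_{jl}}+\frac1{\chi'_{jl}}=\frac2{\chi''_{jl}},\qquad \frac2{\chi_{14}}+\frac2{\chi_{23}}=\frac1{\chi_{12}}+\frac1{\chi_{13}}+\frac1{\chi_{24}}+\frac1{\chi_{34}}. \tag{11}$$

Consider the first identity. The two prescribed values differ, so $\chi_{jl}\ne\chi'_{jl}$. A root of exactly one of these polynomials is a root of $\chi''_{jl}$. The number of such roots is even and positive, and hence equals two. The two spectra are thus $\{\zeta,\alpha,\beta\}$ and $\{\zeta,\alpha,\gamma\}$, and

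$$\frac{2}{\chi''_{jl}(s)}=\frac{2s-\beta-\gamma}{(s-\zeta)(s-\alpha)(s-\beta)(s-\gamma)} .$$

One factor must cancel, say $\alpha=(\beta+\gamma)/2$. The third spectrum is then $\{\zeta,\beta,\gamma\}$.

The prescribed values give $\beta-\alpha=a_l-a_j$, so at most one of $\alpha,\beta,\gamma$ is small. Each of these three numbers is missing from one of the three spectra, and every spectrum contains a small number. Hence $\zeta=:\zeta_{jl}$ is small. The roots of $\chi_{jl}$ are

$$\zeta_{jl},\qquad a_j-\zeta_{jl}/2,\qquad a_l-\zeta_{jl}/2 .$$

In the second identity of (11), exactly three terms have a pole within $p/2$ of any given $a_j$. These three simple poles can cancel only if they all coincide. Hence all $\zeta_{jl}$ are equal. On multiplication by the common denominator of degree five, the identity reduces to

$$0=2(a_1a_4-a_2^2)=2r^4(zy-x^2).$$

For the converse, let $z=1$ and $y=x^2$, and take $\zeta=0$, $\alpha=a_j$, $\beta=a_l$, $\gamma=2a_j-a_l$. Here $\gamma\ne0$, since $\gamma/r$ is congruent modulo $r$ to one of $6,10,7,3,-5$.

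*Assembly.* By the Davis-Putnam-Robinson-Matiyasevich theorem [8], $\mathbb S$ is the set of parameters $k$ for which a fixed integer polynomial equation is solvable in natural numbers. Use the four-square theorem and the identity $2xy=(x+y)^2-x^2-y^2$ to rewrite this equation. The result is a fixed system of affine equations with integer coefficients and equations $\xi_l=\xi_j^2$. It has an integer solution with $\xi_0=k$ if and only if $k\in\mathbb S$.

For each unknown $\xi$ of this system, add its successive squares $\xi^2,\xi^4,\dots,\xi^{2^\ell}$ as new unknowns. Represent every unknown as a register value divided by $z$. Impose the equations by (a) and (d), and impose $\xi_0=k$ by (b). This uses $O(\ell)$ indices, a number independent of $r$ and $k$.

Add at least three idle indices, as few as are needed to make $3p+1\ge64$ a power of 4. Join all indices not yet in a cycle into one last cycle. Its sum can always be made zero through an idle entry of $\omega$, which does not affect (7). Since $p=O(\ell)$, we can fix $\ell$ with $2^{2^\ell}>2p$.

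An admissible $T$ gives a rational solution whose denominators divide $z$. If an original unknown $\xi$ were not an integer, the denominator of $\xi^{2^\ell}$ would exceed $2p$, contrary to (9). Hence $k\in\mathbb S$. Conversely, an integer solution is realized with $z=1$ and standard registers. Every cell then contributes at most 1 to $|Tv|^2$. ∎

## IV. MEAN-SQUARE DEVIATION WITH AN UNAVOIDABLE PEAK

Take a pattern from Lemma 2, put $d:=3p+1$, and decompose the system space as $\mathbb C^d=\mathbb C|0\rangle\oplus(\mathbb C^p\otimes\mathbb C^3)$. Let $\Pi$ be the projector onto the second summand, with the normalized traceless part

$$Z:=\sqrt{\tfrac d{d-1}}\Big(\Pi-\tfrac{d-1}dI\Big),\qquad\|Z\|=1 .$$

Let $\mathcal T$ be the space of traceless Hermitian matrices $Y=\Pi Y\Pi$. It contains the subspaces $\mathcal S_j$ of matrices $|j\rangle\langle j|\otimes\lambda$, with $\lambda$ traceless and Hermitian. It also contains the range of the real-linear map

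$$\iota(u):=\sum_{j=1}^p(u_jV_j+\bar u_jV_j^*),\qquad V_j:=|j\rangle\langle j^+|\otimes I_3,\qquad u\in\mathbb C^p. \tag{12}$$

Since all cycles have length at least 3, we have $\langle\iota(u),\iota(u')\rangle=6\,{\rm Re}(u^*u')$. Put

$$\mathcal U:=\mathcal S_1\oplus\dots\oplus\mathcal S_p\oplus\iota(\mathcal W_k^\perp),$$

and let $\mathcal P$ be the orthogonal projection onto $\mathcal T\ominus\mathcal U$. Define an antisymmetric operator $\mathcal C$, of norm at most 2, by $\mathcal C\iota(u):=\iota(iGu)$, with $\mathcal C=0$ on the orthogonal complement of the range of $\iota$.

Note that $V_lV_j^*=V_l^*V_j=0$ for $l\ne j$. Hence, if $u$ is real and the supports of $u$ and $Gu$ are disjoint, then

$$(\mathcal C\iota(u))\,\iota(u)+(\mathcal C\iota(iu))\,\iota(iu)=2i\sum_{j,l}(Gu)_lu_j(V_lV_j^*-V_l^*V_j)=0. \tag{13}$$

This applies to $v$ and to every standard basis vector.

For a rational $\kappa\in(0,\frac1{3d^2}]$, the noise is specified by

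$$\mathcal J(Y):=\langle0|Y|0\rangle\Pi+2\Pi Y\Pi+\frac{{\rm Tr}(\Pi Y)}{d-1}\Pi+\kappa(\mathcal C-\mathcal P)Y, \tag{14}$$

where $\mathcal C$ and $\mathcal P$ are extended complex-linearly. The first three terms describe decay to $|0\rangle$, dephasing, and depolarization of the excited levels. By (6), the sum of the last two terms is completely positive. In view of (13), Lemma 1 provides a rational coupling matrix $M_k$.

Since $\mathcal J(I)=4\Pi$, we have $\mathcal D(\Pi)=-\Pi$. On the orthogonal complement of $I$ and $\Pi$, we have $\mathcal D=-2+\kappa(\mathcal C-\mathcal P)$. Therefore,

$$\mathcal A=-2+Z\langle Z,\cdot\rangle-\kappa\mathcal P+\kappa\mathcal C+i[H,\cdot],\qquad {\rm Tr}\,\mathcal G(Y)=-\sqrt{d(d-1)}\,\langle Z,Y\rangle. \tag{15}$$

The weighting matrix is $\Sigma:=Z\langle Z,\cdot\rangle+\Sigma'$, where

$$\Sigma':=\sum_{j=1}^p\frac{2d-v_j-v_{j^-}}{8p}\,\mathcal P_j+\frac1{6p}\sum_{u\in\{v,iv\}}\iota(u)\langle\iota(u),\cdot\rangle, \tag{16}$$

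and $\mathcal P_j$ is the orthogonal projection onto $\mathcal S_j$. The matrix $\Sigma$ is rational, does not depend on $k$, and satisfies $0\preccurlyeq\Sigma\preccurlyeq I$. For the matrices $Y_a$ in (3), we take $Z$, $\iota(v)$, $\iota(iv)$ and orthonormal bases of the spaces $\mathcal S_j$.

The squares of an orthonormal basis of $\mathcal S_j$ sum to $\frac83|j\rangle\langle j|\otimes I_3$. Also, $\iota(v)^2+\iota(iv)^2=2\sum_j(v_j+v_{j^-})|j\rangle\langle j|\otimes I_3$. Hence

$$Q=Z^2+\frac{2d}{d-1}\Pi=\frac{d-1}dI+\frac{d+2}{d-1}\Pi,\qquad {\rm tr}\,\Sigma'=2d. \tag{17}$$

Let $\Delta^{\rm mix}_E$ and $\Delta^{\rm gr}_E$ be the deviations (2) for the initial states $I/d$ and $|0\rangle\langle0|$, and put $t_0:=\ln8$.

**Lemma 3.** For the system (14), (16), every $E\in\mathbb R^n$ and every $t\ge0$,

$$\Delta^{\rm mix}_E(t)\ge\tfrac{49}{16}d-4d\big({\rm e}^{-t}-\tfrac18\big)^2. \tag{18}$$

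Equality at some $t>0$ implies $[H,\Pi]=0$. Whenever $[H,\Pi]=0$, we have $\Delta^{\rm gr}_E\equiv0$ and

$$\Delta^{\rm mix}_E(t)=\tfrac{49}{16}d-2{\rm e}^{-2t}\big(2d(1-{\rm e}^{t-t_0})^2-f(t)\big), \tag{19}$$

where $f(t):={\rm tr}(\Sigma'(I-O_t))$, and $O_t:=\exp\big(t(\kappa\mathcal C-\kappa\mathcal P+i[H,\cdot])\big)$ acts on $\mathcal T$. □

*Proof:* The traceless part of $Q$ is $(d+2)Z/\sqrt{d(d-1)}$, and ${\rm Tr}\,Q=2d+1$. Thus (3) and (15) give

$$\Delta^{\rm mix}_E(t)=4d+2-(d+2)\int_0^t\langle Z,{\rm e}^{s\mathcal A}Z\rangle\,{\rm d}s-2\,{\rm tr}(\Sigma{\rm e}^{t\mathcal A}). \tag{20}$$

The symmetric part of $\mathcal A$ does not depend on $E$. One of its eigenvalues is $-1$, and the others are at most $-2$. Hence $\|{\rm e}^{s\mathcal A}\|\le{\rm e}^{-s}$, and the integral is at most $1-{\rm e}^{-t}$.

The same norm estimate on exterior powers shows that the singular values $s_1\ge s_2\ge\dots$ of ${\rm e}^{t\mathcal A}$ satisfy $s_1\cdots s_l\le{\rm e}^{-t-2(l-1)t}$ for all $l$. Weak logarithmic majorization implies weak majorization [15, Chapter II], so

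$$s_1+\dots+s_l\le{\rm e}^{-t}+(l-1){\rm e}^{-2t}.$$

The largest eigenvalue of $\Sigma$ is 1, and the others sum to $2d$. Von Neumann's trace inequality and summation by parts therefore yield ${\rm tr}(\Sigma{\rm e}^{t\mathcal A})\le{\rm e}^{-t}+2d{\rm e}^{-2t}$. Substitution in (20) gives the lower bound $d(3+{\rm e}^{-t}-4{\rm e}^{-2t})$, which is (18).

Equality requires $\langle Z,{\rm e}^{s\mathcal A}Z\rangle={\rm e}^{-s}$, and hence ${\rm e}^{s\mathcal A}Z={\rm e}^{-s}Z$, on $[0,t]$. By (15), this means that $[H,Z]=0$, that is, $[H,\Pi]=0$.

If $[H,\Pi]=0$, then $\mathcal AZ=-Z$, and ${\rm e}^{t\mathcal A}={\rm e}^{-2t}O_t$ on the invariant subspace $\mathcal T$. This turns (20) into (19). Moreover, $\langle0|\mathcal G(Y)|0\rangle=0$ for all $Y$, and $|0\rangle$ is an eigenvector of every $Y_a$. Hence (3) gives $\Delta^{\rm gr}_E\equiv0$. ∎

## V. UNCOMPUTABILITY OF THE OPTIMAL DECOHERENCE TIME

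The lower bound (18) has its peak at $t_0$. We now choose the initial state so that the threshold in (4) lies exactly at this peak.

**Theorem 1.** Suppose $\mathbb S\subset\{2,3,\dots\}$ is recursively enumerable. Then there is a number of qubits $q$ with the following property. For any rational $\epsilon\in(0,1]$ and $\delta>0$, there are rational $\Sigma\succcurlyeq0$ and $\rho_0\succ0$, and a computable sequence of rational coupling matrices $M_k$, $k\ge2$, for which the $q$-qubit systems satisfy:

1. If $k\in\mathbb S$, then $\tau_E(\epsilon)=+\infty$ for some $E\in\mathbb R^n$. If $k\notin\mathbb S$, then $\tau_E(\epsilon)<\ln8$ for all $E\in\mathbb R^n$.
2. For every $k$, the zero Hamiltonian gives $\ln8-\delta\le\tau_0(\epsilon)<\ln8$.
3. The matrix $A$ is Hurwitz for all $k$ and $E$, and $\Delta_*>0$, $\dot\Delta(0)>0$. The function $E\mapsto\widehat\tau_E(\epsilon)$ is the same for all $k$ and is maximized by $E=0$. □

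*Proof:* Use the systems of Section IV with

$$\rho_0:=\frac\eta dI+(1-\eta)|0\rangle\langle0|,\qquad \eta:=\frac{\epsilon(d-1)}{49d/16-\epsilon(d+2)}\in(0,1).$$

By (17), $\Delta_*=d-1+(d+2)\eta$, so that $\epsilon\Delta_*=\frac{49}{16}d\eta$. Also, $\Delta_E=\eta\Delta_E^{\rm mix}+(1-\eta)\Delta_E^{\rm gr}$. Put $\varpi:=2\pi/t_0>3$ and $\vartheta:=\kappa/\varpi$.

Suppose first that $\tau_E(\epsilon)\ge t_0$. Since $\Delta_E^{\rm gr}\ge0$, we have $\Delta_E^{\rm mix}\le\frac{49}{16}d$ on $[0,t_0]$. Thus (18) is an equality at $t_0$. By Lemma 3, $[H,\Pi]=0$ and

$$f(t)\le2d(1-{\rm e}^{t-t_0})^2 \tag{21}$$

on $[0,t_0]$.

The operators $O_t$ are contractions, because $\frac{\rm d}{{\rm d}t}\|O_tY\|^2=-2\kappa\|\mathcal PO_tY\|^2$. Hence $f$ is a positive combination of the nonnegative quantities $\langle Y_a,Y_a-O_tY_a\rangle$, $Y_a\ne Z$. All of them vanish at $t_0$, which forces $O_{t_0}Y_a=Y_a$. No norm has been lost, and so $O_tY_a\in\mathcal U$ throughout $[0,t_0]$.

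Let $H_{lj}$ be the blocks of order 3 of $\Pi H\Pi$. For $Y=|j\rangle\langle j|\otimes\lambda\in\mathcal S_j$, differentiation at $t=0$ gives $i[H,Y]\in\mathcal U$. The off-diagonal blocks of any element of $\mathcal U$ are scalar matrices. Hence $H_{lj}\lambda$ is scalar for $l\ne j$, and it vanishes when $\lambda$ is singular. The choices $\lambda={\rm diag}(1,-1,0)$ and $\lambda={\rm diag}(0,1,-1)$ give $H_{lj}=0$. Thus $H$ is block diagonal. Put $h_j:=\frac13{\rm Tr}\,H_{jj}$.

For $u\in\{v,iv\}$, the trajectory $O_t\iota(u)$ solves $\dot Y=\kappa\mathcal CY+i[H,Y]$ on $[0,t_0]$. This equation keeps the diagonal blocks equal to zero. Since the trajectory lies in $\mathcal U$, it lies in $\iota(\mathcal W_k^\perp)$. Taking the traces of the blocks $(j,j^+)$ of the equation gives

$$O_t\iota(u)=\iota({\rm e}^{i\varpi tT}u),\qquad T={\rm diag}(\omega)+\vartheta G,\qquad \omega_j=\frac{h_j-h_{j^+}}\varpi. \tag{22}$$

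The vector $\omega$ sums to zero over every cycle, and the first two conditions in (7) hold.

By (16) and (22), $f(t)\ge\frac1p|{\rm e}^{i\varpi tT}v-v|^2$. Dividing (21) by $(t-t_0)^2$ and letting $t\uparrow t_0$, we obtain

$$\varpi^2|Tv|^2\le2dp\le9p^2 .$$

Hence $T$ is admissible, and $k\in\mathbb S$ by Lemma 2.

Conversely, let $k\in\mathbb S$, and take an admissible $T$ with $|Tv|^2\le p$. The cycle condition allows $\omega$ to be written as in (22). Let $H$ be the traceless part of $\sum_jh_j|j\rangle\langle j|\otimes I_3$. Then $O_t$ fixes every $\mathcal S_j$ pointwise. The curves $\iota({\rm e}^{i\varpi tT}u)$, $u\in\{v,iv\}$, lie in $\mathcal U$, so (22) holds for all $t\ge0$.

Since $|1-{\rm e}^{t-t_0}|\ge\frac7{8t_0}|t-t_0|$ for $t\ge0$, we have

$$f(t)=\tfrac1p|{\rm e}^{i\varpi(t-t_0)T}v-v|^2\le\varpi^2(t-t_0)^2\le\big(\tfrac{16\pi}7\big)^2(1-{\rm e}^{t-t_0})^2 .$$

As $(16\pi/7)^2<52<2d$, the inequality (21) holds for all $t\ge0$. By Lemma 3, $\tau_E(\epsilon)=+\infty$. This proves assertion 1.

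For $E=0$, only $\iota(v)$ and $\iota(iv)$ contribute to $f$, and $f(t)\le4\kappa t$. Choose $\kappa$ so small that $4\kappa t_0\le2d(1-{\rm e}^{-\delta})^2$. Then (21) holds up to the time $t_0-\delta$. On the other hand, $T=\vartheta G$ is not admissible, since its registers have noninteger eigenvalues. This proves assertion 2.

The Hurwitz property follows from $\|{\rm e}^{t\mathcal A}\|\le{\rm e}^{-t}$. At $E=0$ we have $\dot f(0)=0$, so (19) gives $\dot\Delta(0)=7d\eta>0$. Every $Y_a$ is an eigenvector of the symmetric part of $\mathcal A$, and hence (20) gives

$$\ddot\Delta^{\rm mix}_E(0)=-15d+2\sum_aw_a\|\kappa\mathcal CY_a+i[H,Y_a]\|^2 .$$

This does not depend on $k$. Its part linear in $H$ is proportional to ${\rm Tr}(H\sum_aw_a[Y_a,\mathcal CY_a])$, which vanishes by (13) and its adjoint.

Finally, $\Delta_E^{\rm gr}$ is nonnegative, has zero initial slope, and vanishes identically at $E=0$. Thus $\ddot\Delta_E^{\rm gr}(0)\ge0$, with equality at $E=0$. By (5), it equals $8E^{\rm T}RE$ for the matrix $R$ of the ground state, which does not depend on $k$. This proves assertion 3. ∎

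Now let $\mathbb S$ be undecidable. Then no algorithm decides whether $\tau_*(\epsilon)$ is finite, or approximates it within any constant factor. The criterion $K=0$ of [3] holds for all these systems, yet it is undecidable whether the zero Hamiltonian is within $\delta$ of the optimum or infinitely far from it.

The proof also gives a lower bound on the energy. By (22), any $H$ with $\tau_E(\epsilon)\ge\ln8$ yields an integer solution of the Diophantine system bounded by $2\|H\|$. The least norm of such a Hamiltonian is therefore not bounded on $\mathbb S$ by any total computable function of $k$.

In these examples, $\tau_E(\epsilon)=+\infty$ means only that the threshold is never crossed, since the system still relaxes to equilibrium. Small values of $\epsilon$ are obtained by taking $\rho_0$ close to the ground state. The next section keeps the state fixed as $\epsilon\to0+$.

## VI. HARDNESS IN THE HIGH-FIDELITY LIMIT

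The approach of [3] expands $\tau_E(\epsilon)$ in $\epsilon$ and then maximizes over $E$. We show that performing these operations in the opposite order leads to an NP-hard problem.

It is NP-complete to decide whether a rational matrix $\Xi$ of order $s$ belongs to the polytope

$${\rm CUT}_s:={\rm conv}\{xx^{\rm T}:\ x\in\{\pm1\}^s\}.$$

This is Pitowsky's theorem on correlation polytopes [16], combined with their affine equivalence to cut polytopes [17]. We may assume that $\Xi\succcurlyeq0$ and that it has unit diagonal, as these necessary conditions can be tested in polynomial time.

**Theorem 2.** Suppose $\Xi\succcurlyeq0$ is a real rational matrix with unit diagonal. Then one can compute in polynomial time rational matrices $M$, $\Sigma$ of a multiqubit system with $\rho_0=I/d$, for which $E=0$ maximizes $\widehat\tau_E$ and

$$\tau_*(\epsilon)=\tfrac12\epsilon+c\epsilon^2+o(\epsilon^2),\qquad\text{as }\epsilon\to0+. \tag{23}$$

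Here $c\le\frac18$, with equality if and only if $\Xi\in{\rm CUT}_s$. In particular, deciding whether $c=\frac18$ is NP-hard, with $M$ and $\Sigma$ given as explicit matrices. □

*Proof:* As in Lemma 1, factorize $\Xi=FF^{\rm T}$ with $F\in\mathbb Q^{s\times d_2}$. Add zero columns so that $d_2>s^2$ is a power of 2. Let $f_j^{\rm T}$ be the rows of $F$, and let $d_1$ be the least power of 2 with $\nu:=d_1^2-1\ge2s$. Let $B_1,\dots,B_\nu$ be the traceless Hermitian matrices

$$f_jf_j^{\rm T}-f_1f_1^{\rm T},\qquad i(f_jf_1^{\rm T}-f_1f_j^{\rm T}),\qquad 1\le j\le s,$$

followed by zero matrices. With the minimum taken over orthonormal bases $(\psi_l)$ of $\mathbb C^{d_2}$, put

$$h:=\frac1{d_2}\min\sum_{r,l}(\psi_l^*B_r\psi_l)^2 .$$

A vector $\psi$ satisfies $\psi^*B_r\psi=0$ for all $r$ if and only if $F\psi$ is a complex multiple of a sign vector. Hence $h=0$ implies $\Xi=\sum_l(F\psi_l)(F\psi_l)^*\in{\rm CUT}_s$. Conversely, if $\Xi\in{\rm CUT}_s$, Carathéodory's theorem gives $\Xi=F'F'^{\rm T}$, where the $d_2$ columns of $F'$ are real multiples of sign vectors. Then $F'=FU$ for an orthogonal matrix $U$, whose columns show that $h=0$.

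Let $d:=d_1d_2$. Let $Y_1,\dots,Y_\nu$ be the nonidentity Pauli products acting on the first factor of $\mathbb C^{d_1}\otimes\mathbb C^{d_2}$, and let $N_r:=I\otimes B_r$. In this section, put

$$\mathcal C:=\frac1d\sum_r\big(N_r\langle Y_r,\cdot\rangle-Y_r\langle N_r,\cdot\rangle\big),\qquad \mathcal J(Y):=\frac{{\rm Tr}\,Y}dI+\kappa\mathcal CY,\qquad\kappa:=\frac1{4\nu d^2}.$$

Then $\mathcal CY_r=N_r$ and $\|\mathcal C\|\le4\nu$. Also, $\sum_j(\mathcal CX_j)X_j=\sum_r[N_r,Y_r]=0$. Thus (6) and Lemma 1 provide $M$.

Let $\Sigma$ be the orthogonal projection onto the span of the $Y_r$. Then $\Delta_*=\nu$ and

$$\Delta_E(t)=2\nu(1-{\rm e}^{-t})+\frac{{\rm e}^{-t}}d\sum_r\|{\rm e}^{t\mathcal K}Y_r-Y_r\|^2, \tag{24}$$

where $\mathcal K:=\kappa\mathcal C+i[H,\cdot]$ is antisymmetric. Every matrix $I\otimes B$ commutes with $Y_r$ and is therefore orthogonal to $i[H,Y_r]$. Hence $E=0$ minimizes each $\|\mathcal KY_r\|$, and with them $\ddot\Delta_E(0)$. It remains to prove (23) with

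$$c=\tfrac18(1-\kappa^2h/\nu).$$

For the lower bound on $\tau_*$, take a traceless Hermitian $\Lambda$ with simple spectrum whose eigenbasis attains $h$. Write $B_r=\bar B_r+i[\Lambda,S_r]$, where $\bar B_r$ is the diagonal part of $B_r$ in this basis and $S_r$ is Hermitian. For $H:=\epsilon^{-2}I\otimes\Lambda$,

$$\mathcal K(Y_r-\kappa\epsilon^2I\otimes S_r)=\kappa I\otimes\bar B_r+O(\epsilon^2).$$

Hence $\|{\rm e}^{t\mathcal K}Y_r-Y_r\|\le\kappa t\|I\otimes\bar B_r\|+O(\epsilon^2)$ for $t\le\epsilon$. On this interval, (24) gives

$$\Delta_E(t)\le2\nu t-(\nu-\kappa^2h)t^2+O(\epsilon^3),$$

so that $\tau_*(\epsilon)\ge\frac12\epsilon+c\epsilon^2-O(\epsilon^3)$.

For the upper bound, note from (24) that $\tau_*(\epsilon)\le-\ln(1-\epsilon/2)$. For each $\epsilon$, choose $H$ whose decoherence time $\tau$ is within $\epsilon^3$ of $\tau_*(\epsilon)$. Then $\tau=\frac12\epsilon+O(\epsilon^2)$ and $\Delta_E(\tau)=\nu\epsilon$. Put

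$$\bar Y_r:=\frac1\tau\int_0^\tau{\rm e}^{t\mathcal K}Y_r\,{\rm d}t,\qquad D_r:=\frac{{\rm e}^{\tau\mathcal K}Y_r-Y_r}\tau=\kappa\mathcal C\bar Y_r+i[H,\bar Y_r].$$

By (24), $\bar Y_r\to Y_r$ as $\epsilon\to0+$, and $D_r$ stays bounded. Hence $[H,\bar Y_r]$ stays bounded as well.

From any sequence $\epsilon\to0+$, pass to a subsequence along which an eigenbasis of $H$ converges and each difference of eigenvalues converges in $[-\infty,+\infty]$. Group together the eigenvalues whose differences have finite limits. The entries of $\bar Y_r$ between different groups tend to zero. The limiting spectral projectors of the groups therefore commute with all $Y_r$, and so have the form $I\otimes P_l$.

After a constant is subtracted in each group, $H$ converges to some $H_\infty$. The block-diagonal part of $D_r$ then converges to

$$\kappa I\otimes\sum_lP_lB_rP_l+i[H_\infty,Y_r].$$

The two terms are orthogonal. Using a basis adapted to the projectors $P_l$, we conclude that $\liminf\frac1d\sum_r\|D_r\|^2\ge\kappa^2h$. Thus (24) gives

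$$\nu\epsilon\ge2\nu\tau-(\nu-\kappa^2h)\tau^2-o(\epsilon^2),$$

and hence $\tau\le\frac12\epsilon+c\epsilon^2+o(\epsilon^2)$. ∎

The Hamiltonian in the lower bound suppresses off-diagonal couplings by the quantum Zeno mechanism [18]. The hardness comes from choosing its eigenbasis. See [19] for the NP-hardness of a measurement selection problem in quantum estimation.

## VII. DECOHERENCE TIME MAXIMIZATION WITH A FIDELITY TOLERANCE

By Theorem 1, it is undecidable whether a given finite storage time, such as $t_1=3$, can be achieved at an exactly specified level $\epsilon$. The exactness is essential. The proof below bounds the useful energy by the positive-kernel method classically used for Kronecker's approximation theorem.

**Theorem 3.** Suppose a multiqubit system is given by rational $M$, $\Sigma$, $\rho_0$ with $\Delta_*>0$, and $t_1>0$ is rational. Then

$$\inf_{E\in\mathbb R^n}\ \max_{0\le t\le t_1}\Delta_E(t)$$

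can be computed from these data to any prescribed accuracy. Moreover, for rational $\epsilon'>\epsilon>0$, an algorithm either finds a rational $E$ with $\tau_E(\epsilon')\ge t_1$, or correctly reports that $\tau_E(\epsilon)<t_1$ for all $E\in\mathbb R^n$. □

*Proof:* Below, $C$ denotes constants computable from $M,\Sigma,\rho_0,t_1$. Fix a rational $\delta\in(0,1)$, and consider the trigonometric polynomial

$$\phi(x):=\prod_{j=1}^d\cos^{2N}(x_j/2)=\sum_{g\in\mathbb Z^d,\ |g|_\infty\le N}\phi_g{\rm e}^{ig^{\rm T}x}.$$

Its coefficients are nonnegative and sum to 1, and $\phi_0\ge(2N+1)^{-d}$. Choose $N\ge2$ with $\cos^{2N}(\delta/2)<\phi_0/2$. Then choose an integer $r\ge\max(4/\phi_0,1/\delta,1/t_1)$.

Let $H$ be any Hamiltonian, with the vector of eigenvalues $\lambda$. For some integer $0\le l\le(2N+1)^d$, the interval $(r^{2l},r^{2l+2})$ contains none of the numbers $|g^{\rm T}\lambda|$ with $|g|_\infty\le N$. Call such a vector $g$ *slow* if $|g^{\rm T}\lambda|\le r^{2l}$, and *fast* otherwise. The constraints

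$$g^{\rm T}x=g^{\rm T}\lambda\quad(g\text{ slow}),\qquad {\rm sign}(g^{\rm T}\lambda)\,g^{\rm T}x\ge r^{2l+2}\quad(g\text{ fast})$$

have rank $d$ and are satisfied by $x=\lambda$. The polyhedron they define therefore has a vertex $\lambda'$. By Cramer's rule, $|\lambda'|_\infty\le d!\,N^dr^{2l+2}$. Let $H'$ have the eigenvectors of $H$ and the eigenvalues $\lambda'$. It is traceless, because $(1,\dots,1)$ is slow. Primes will mark the objects associated with $H'$.

Write $\Phi_t=\Psi_t\mathcal R_t$, where $\mathcal R_t:={\rm e}^{it[H,\cdot]}$. Then $\dot\Psi_t=\Psi_t\mathcal D_t$, with $\mathcal D_t:=\mathcal R_t\mathcal D\mathcal R_{-t}$. On $[0,t_1]$, the operators $\Psi_t^{\pm1}$ and their derivatives are bounded by $C$, whatever $H$ is.

In the eigenbasis, each entry of $\mathcal D_t$ is a constant times ${\rm e}^{itg^{\rm T}\lambda}$, with $|g|_\infty\le2$. The slow terms cancel in $\mathcal D_t-\mathcal D'_t$, so the primitive of this difference is bounded by $C/r^2$. Integration by parts in

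$$\Psi_t(\Psi_t')^{-1}-I=\int_0^t\Psi_s(\mathcal D_s-\mathcal D'_s)(\Psi_s')^{-1}{\rm d}s$$

gives $\|\Psi_t-\Psi'_t\|\le C\delta$.

Given $t\in[0,t_1]$, average $\phi(s\lambda-t\lambda')$ over $s$ in a subinterval of $[0,t_1]$ which contains $t$ and has length $r^{-2l-1}$. Every slow term has nonnegative real part, since its phase is at most $1/r$ in modulus. The fast terms contribute at most $2/r$ in modulus. The average is therefore at least $\phi_0/2$.

Hence, for some $s\in[0,t_1]$ with $|s-t|\le\delta$, all entries of $s\lambda-t\lambda'$ are within $\delta$ of $2\pi\mathbb Z$. Then $\|\mathcal R_s-\mathcal R'_t\|\le2\delta$, and so $\|\Phi_s-\Phi'_t\|\le C\delta$. By (3),

$$\max_{[0,t_1]}\Delta_{E'}\le\max_{[0,t_1]}\Delta_E+C\delta .$$

Up to an error $C\delta$, the infimum can thus be taken over a ball of computable radius. On this ball and on $[0,t_1]$, the function $\Delta_E(t)$ is computable and has a computable Lipschitz constant. A finite rational grid then yields the infimum, together with an almost minimizing $E$, to any accuracy. The accuracy $(\epsilon'-\epsilon)\Delta_*/4$ suffices for the second assertion. ∎

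This algorithm is not efficient. It shows that Theorem 1 cannot be strengthened to allow a gap in the fidelity level on a finite horizon.

## VIII. LIMITS OF CONTROL BY DIRECT ENERGY COUPLING

In the interconnection problem of [3], two systems with variables $X^{(1)}$, $X^{(2)}$ have fixed individual parameters. Only the vector $E^{(12)}$ in the interaction Hamiltonian $E^{(12){\rm T}}(X^{(1)}\otimes X^{(2)})$ is varied. By [3, Theorem 2], the approximate problem again reduces to a linear equation.

Let the first system be one of those in Theorem 1 or Theorem 2, with zero individual Hamiltonian, and let the weights involve only its variables. Let the second system be a controller with the single variable $X^{(2)}=\sigma_3$, which has the required algebraic structure since $\sigma_3^2=I$. Give the controller zero energy and coupling parameters, and prepare it in the state with $\sigma_3=1$.

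The variable $\sigma_3$ is conserved for every $E^{(12)}$. On its eigenspace $\sigma_3=1$, the interaction acts as the Hamiltonian $E^{(12){\rm T}}X^{(1)}$. The deviation and the reference scale of the interconnection are therefore those in (2), with $E=E^{(12)}$.

Consequently, the two negative results hold already for this one-variable controller. In a fixed dimension and at an exact fidelity level, it is undecidable whether some direct energy coupling makes the decoherence time infinite or none raises it by more than $\delta$. For plants of growing dimension, it is NP-hard to decide whether the second-order coefficient of the optimal time equals $\frac18$.
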